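# Braess' Paradoxes in Coupled Systems with Meshed Grids: Exact Conditions and Worst-Case Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electric vehicles pay locational marginal prices, widening a road or a power line can raise travel cost, generation cost, or their sum. Mou and Qin gave necessary and sufficient conditions for the four paradoxes concerning the two separate costs, when the grid is radial or uncongested. We work in their model, with affine link costs, DC power flow, and a strictly convex quadratic generator at every bus. We first give closed-form necessary and sufficient conditions for all six paradoxes on arbitrary grids, with overlapping routes and several traveler classes. These hold at all but finitely many values of the capacity being expanded. We then classify the topologies that have one origin–destination pair and in which every path is a route with one charging bus. For each such topology and each paradox, we determine the worst-case cost ratio over instances with nonnegative generation cost. It is always $1$, $4/3$, or $\infty$, whatever the susceptances. In particular, a road expansion can raise the total cost by a factor approaching $4/3$ on three parallel roads, but can never raise it on two.

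## I. Introduction

Electric vehicles (EVs) tie road traffic to the power grid. Route choices decide where charging load appears, the load sets the locational marginal prices (LMPs), and the LMPs feed back into route choices. An investment in either network therefore moves the equilibrium of both.

Mou and Qin [1] showed that this feedback creates new forms of Braess' paradox (BP). Their main characterization [1, Theorem 2] assumes that (**A**1) the grid is radial with every line congested, and (**A**2) no two active routes share a link or a bus. Their appendix extends it to other radial systems by merging buses joined by uncongested lines. That reduction fails on meshed grids, where such buses need not have equal prices, and for these grids they propose numerical screening. They also leave open whether a road expansion can raise the total cost in their system with two routes and three buses.

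We address two questions. *When does each paradox occur on an arbitrary grid? Which topologies exclude it, and how severe can it be on the others?*

### A. Contributions and Paper Organization

Throughout, link costs are affine and every bus has a strictly convex quadratic generator, as in [1, Section IV].

*1) Conditions for general networks.* Theorem 1 removes **A**1 and **A**2 and covers all six BP types. It needs no rank condition and no uniqueness of route flows. It excludes only finitely many values of the expanded capacity.

*2) Immunity and severity.* Theorem 2 treats one origin–destination pair, with every path a route assigned to one bus. It identifies the immune topologies for each BP type. For all other topologies it gives the exact worst-case ratio when generation cost is nonnegative. It also answers the open question above in the negative.

Section II gives the model, Section III two examples, and Section IV the main results. Section V concludes, and the appendices contain the full proofs.

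### B. Related Literature

*1) Topology and the classical paradox.* For roads alone, immunity to BP [2] is equivalent to being series-parallel. This is due to Milchtaich [3], with directed versions in [4], [5]. Matroid characterizations for general congestion games appear in [6] and, recently, [7]. These results concern separable resource costs and the costs paid by users. Dispatch cost is not separable across chargers, and it differs from what drivers pay. Indeed, series-parallel structure no longer suffices here.

*2) Sensitivity and inefficiency.* Algebraic tests for the classical paradox go back to [8], [9]. Electrical and adjoint formulations appear in [10], [11]. Theorem 1 follows this approach, as does [1], and adds the price response of a meshed grid. The constant $4/3$ comes from Roughgarden and Tardos [12], and our general upper bound adapts the argument of [13]. Our $4/3$ lower bounds embed the examples of Pigou and Braess. The new work lies in deciding exactly which coupled topologies allow an embedding, and in proving immunity for the rest.

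*3) Coupled systems and markets.* Equilibrium models with LMP-based charging include [14], [15]. Lin and Bitar [16] study harmful line expansions caused by strategic generators, whereas all agents here are price takers.

## II. Model

**Notation:** $M^\dagger$ is the Moore–Penrose inverse and $e_i$ is a unit vector. A prime marks a quantity after a capacity change, and $\Delta z=z'-z$.

### A. Coupled System Model

*1) Power network.* The grid is a connected simple graph with $n_{\rm P}$ buses, positive susceptances, and weighted Laplacian $L$. Angles $\theta$ give injections $p=L\theta$. The flow on a line is its susceptance times its angle difference, and the vector of flows is written $Hp$. An injection is *feasible* if $\mathbf 1^\top p=0$ and $|Hp|\le\bar f$, where $\bar f>0$. Generation $g\in\mathbb R^{n_{\rm P}}$ costs $\frac12g^\top Qg+\mu^\top g$, with $Q$ diagonal and positive definite.

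*2) Transportation network.* Roads form a directed graph, in which parallel links are allowed. Each of finitely many traveler classes has an origin, a destination, a positive demand, a charging need $\rho\ge0$, and a finite nonempty set of routes. A route $r$ is an origin–destination path together with a charging bus $i_r$.

Let $A$ and $E$ be the link–route and class–route incidence matrices. Let column $r$ of $D$ be $\rho e_{i_r}$, using the $\rho$ of the class of $r$. A route flow $x\ge0$ is *admissible* if $Ex$ is the demand vector. It induces link flows $y=Ax$ and loads $d=d_0+Dx$, where $d_0\ge0$ is the base load. Link $\ell$ costs $c_\ell=\alpha_\ell y_\ell+\beta_\ell$, with $\alpha_\ell>0$ and $\beta_\ell\ge0$.

### B. Generalized User Equilibrium

At a generalized user equilibrium (GUE), dispatch is optimal for the load, and each traveler minimizes travel cost plus charging cost at the LMPs $\lambda=Qg+\mu$. Equivalently, $p=g-d$ is feasible and

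$$c^\top(\tilde y-y)+\lambda^\top(\tilde d-d)\ge0\quad\text{for all admissible }\tilde x,\tag{1}$$

$$\lambda^\top(\tilde p-p)\ge0\quad\text{for all feasible }\tilde p.\tag{2}$$

As in [1, Lemma 2], these are the optimality conditions of

$$\min\ \tfrac12y^\top\mathrm{diag}(\alpha)y+\beta^\top y+\tfrac12g^\top Qg+\mu^\top g\tag{3}$$

over admissible $x$ and feasible $p$. Hence a GUE exists and $(y,g,\lambda)$ is unique. By the maximum theorem, this triple is continuous in $(\alpha,\bar f)$.

### C. Braess' Paradoxes

The social costs at a GUE are

$$\Phi_{\rm T}=c^\top y,\qquad\Phi_{\rm P}=\tfrac12g^\top Qg+\mu^\top g,\qquad\Phi_{\rm C}=\Phi_{\rm T}+\Phi_{\rm P}.$$

A *road expansion* lowers one $\alpha_\ell$, and a *line expansion* raises one $\bar f_k$.

**Definition 1** (Generalized BP [1]). Let $s\in\{{\rm T,P,C}\}$. Type T-$s$ BP occurs at link $\ell$ if $\partial\Phi_s/\partial\alpha_\ell<0$. Type P-$s$ BP occurs at line $k$ if $\partial\Phi_s/\partial\bar f_k>0$.

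## III. Occurrence of Braess' Paradoxes

The two small systems of [1] display every type except T-C. The next two examples exhibit type T-C on series-parallel roads, which admit no classical paradox. Both have unit demand, $\rho=1$, $\mu=d_0=0$, and all $\alpha_\ell=1$.

### A. A Loop in the Grid

Three parallel roads charge at the three buses of a triangle with equal susceptances. Take $\beta=(0,\frac54,\frac{33}{20})$ and $Q=8I$. Line $(3,1)$ has limit $\frac14$, and the other lines have limit $1$. While only line $(3,1)$ is congested, with flow toward bus 1,

$$\lambda_1-\lambda_2=\lambda_2-\lambda_3=4\left(x_1-x_3-\tfrac34\right).$$

Equating route costs gives $x=(\frac9{10},\frac1{20},\frac1{20})$ and $\partial x/\partial\alpha_3=(-1,3,-2)/180$. Hence $\partial\Phi_{\rm C}/\partial\alpha_3=-1/450$.

Load at bus 3 relieves the congested line and lowers the price at bus 1. Widening road 3 therefore also draws traffic to the crowded road 1.

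### B. A Shared Road

Routes 1 and 2 share their first link and then have one private link each. Route 3 is a single link. Route 1 charges at bus 1, and the other two charge at bus 2. The private links of routes 2 and 3 have intercepts $\frac65$ and $\frac{21}{10}$, and the other intercepts vanish. The grid is one line with limit $\frac15$, and $Q=\frac52I$.

Here $\lambda_1-\lambda_2=5(x_1-\frac7{10})$ and $x=(\frac45,\frac1{10},\frac1{10})$. If $\alpha_2$ is the slope of the private link of route 2, then $\partial x/\partial\alpha_2=(1,-4,3)/100$ and $\partial\Phi_{\rm C}/\partial\alpha_2=-1/100$.

## IV. Necessary and Sufficient Conditions

### A. General Networks

Let $\mathcal R$ be the set of routes used in some GUE. Let $\mathcal B$ be the set of lines at their limit in every GUE. The GUEs form a convex set, so each line of $\mathcal B$ has a definite flow direction, and we orient it that way.

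A value of one parameter, $\alpha_\ell$ or $\bar f_k$, is *regular* if $\mathcal R$ and the oriented set $\mathcal B$ are locally constant as that parameter alone varies. An unchanged binding pattern is also assumed in [1, Section IV].

Restrict $A,D,E$ to the columns in $\mathcal R$. By complementary slackness, $\lambda=\gamma\mathbf 1-H_{\mathcal B}^\top\eta$ with $\eta\ge0$. Fix any such $\eta$ and define

$$Z=[\mathbf 1,\ H_{\mathcal B}^\top],\qquad W=(Z^\top Q^{-1}Z)^\dagger,\qquad F=ZWZ^\top.$$

For $k\in\mathcal B$, let $t_k$ be the column of $ZW$ indexed by $k$. For $k\notin\mathcal B$, put $t_k=0$ and $\eta_k=0$. The matrix $F$ describes how prices respond to load, and $t_k$ describes how they respond to the limit of line $k$.

Let $\Pi$ be the orthogonal projector onto $\ker E$, and set

$$\Gamma=\Pi\left(A^\top\mathrm{diag}(\alpha)A+D^\top FD\right)\Pi,$$

$$\psi=\Gamma^\dagger A^\top\left(2\,\mathrm{diag}(\alpha)y+\beta\right),\qquad\varphi=\Gamma^\dagger D^\top\lambda.$$

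**Theorem 1** (Necessary and Sufficient Conditions, Arbitrary Networks). *Fix a link $\ell$ or a line $k$, and fix all other data. All but finitely many values of its parameter are regular. At a regular value, the corresponding derivatives exist and equal*

$$\frac{\partial\Phi_{\rm T}}{\partial\alpha_\ell}=y_\ell\big(y_\ell-(A\psi)_\ell\big),\qquad\frac{\partial\Phi_{\rm P}}{\partial\alpha_\ell}=-y_\ell(A\varphi)_\ell,$$

$$\frac{\partial\Phi_{\rm T}}{\partial\bar f_k}=-t_k^\top D\psi,\qquad\frac{\partial\Phi_{\rm P}}{\partial\bar f_k}=-\eta_k-t_k^\top D\varphi.$$

*At such a value, each BP occurs if and only if its inequality below holds.*

| Cost | Expanding link $\ell$ | Expanding line $k$ |
|---|---|---|
| $\Phi_{\rm T}$ | $(A\psi)_\ell>y_\ell$ | $t_k^\top D\psi<0$ |
| $\Phi_{\rm P}$ | $(A\varphi)_\ell>0$ | $t_k^\top D\varphi<-\eta_k$ |
| $\Phi_{\rm C}$ | $(A\psi+A\varphi)_\ell>y_\ell$ | $t_k^\top D(\psi+\varphi)<-\eta_k$ |

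The proof, in Appendix A, replaces the merging of buses by the fact that $\lambda$ stays in the range of $Z$.

**Remark 1** (The radial case). Take one class and assume **A**1 and **A**2. Then $Z$ is invertible and $F=Q$. For a line with flow $i\to j$, we have $t_k=Q(e_i-e_j)$ and $\eta_k=\lambda_j-\lambda_i$. Let $\hat\alpha_r,\hat\beta_r$ be the sums of $\alpha,\beta$ along route $r$, and put $\omega_r=1/(\hat\alpha_r+\rho^2Q_{i_r})$. Then

$$(\Gamma^\dagger v)_r=\omega_r\,\frac{\sum_q\omega_q(v_r-v_q)}{\sum_q\omega_q}.$$

The first two rows of the table now give [1, Theorem 2(b)], with two corrections. In (b1), the intercept of the comparison route should carry a minus sign. In (b4), an endpoint $i$ with no active route should contribute $\lambda_i$ rather than $0$.

**Corollary 1** (Two Screening Rules). *On any grid, the following hold.*

(a) *Suppose the road network is acyclic and every $\alpha_\ell$ is regular. Type T-P BP occurs at some link if and only if two routes of $\mathcal R$ in the same class have different charging costs.*

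(b) *If $\mathcal B=\{k\}$ and $\bar f_k$ is regular, type P-P BP does not occur at $k$.*

### B. Immune Topologies and Worst-Case Ratios

Theorem 1 tests one operating point. To obtain conditions valid for all costs and capacities, we assume the following in this subsection.

**B.** There is one class, with unit demand and $\rho>0$. Its routes are all the simple origin–destination paths, each assigned to one bus. Every link lies on a route.

The assignment of buses is arbitrary, and substitutable destinations are merged into one node. Let $S$ be the set of buses assigned to at least one route.

A *topology* consists of the road network, the assignment, and the grid with its susceptances. The *data* are $\alpha,\beta,Q,\mu,d_0,\bar f,\rho$.

**Definition 2** (Immunity and Braess Ratio). A topology is *immune* to type T-$s$ if no road expansion raises $\Phi_s$, for any data. Its type T-$s$ *ratio* is the infimum of all $\kappa\ge1$ such that $\Phi_s'\le\kappa\Phi_s$ for all data and road expansions with $\Phi_{\rm P},\Phi_{\rm P}'\ge0$. The ratio is $\infty$ if there is no such $\kappa$. Type P-$s$ is treated likewise, with line expansions.

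By continuity, Theorem 1, and the mean value theorem, immunity holds exactly when the BP of Definition 1 occurs for no data.

A network is *series-parallel* (SP) if it is built from single links by series and parallel composition. Two conditions govern type T-C.

**C1** (roads). The road network consists of an initial SP network, a parallel composition of SP networks $M_i$ ($i\in S$), and a final SP network, joined in series. The initial and final networks may be absent. Every route through $M_i$ charges at bus $i$.

**C2** (grid). Either $|S|\le2$, or every two buses of $S$ are joined by exactly one path in the grid.

The example of Section III-A violates only **C2**, and that of Section III-B violates only **C1**.

**Theorem 2** (Classification of Topologies). *Under* **B***, the type T-C ratio is $1$ if* **C1** *and* **C2** *both hold, and is $4/3$ otherwise. The other five ratios are as follows.*

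| Type | $\lvert S\rvert=1$ | $\lvert S\rvert=n_{\rm P}=2$ | $\lvert S\rvert\ge2,\ n_{\rm P}\ge3$ |
|---|---|---|---|
| T-T | $1$ if the roads are SP, otherwise $4/3$ | $\infty$ | $\infty$ |
| T-P | $1$ | $\infty$ | $\infty$ |
| P-T | $1$ | $4/3$ | $\infty$ |
| P-P | $1$ | $1$ | $\infty$ |
| P-C | $1$ | $4/3$ | $4/3$ |

*For each of the six types, the topology is immune if and only if its ratio is $1$.*

*Proof sketch.* Under **C1** and **C2**, a cut argument on price changes shows that no branch $M_i$ becomes slower after a road expansion. This excludes type T-C. If either condition fails, we construct a copy of Braess' or Pigou's example inside the given topology. For a failure of **C2**, the main step uses a grid cycle to force two loads to stay proportional. Appendices B and C give the full proof. ∎

The system with two routes and three buses in [1] satisfies **C1** and has $|S|=2$. It therefore never exhibits type T-C BP. Adding a third parallel road that charges at the third bus raises the ratio to $4/3$, the largest value possible on any network.

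The two-bus entries for types P-T and P-C are consistent with [1, Proposition 3], which assumes $\beta=0$.

## V. Conclusion

We obtained exact conditions for all six paradoxes on arbitrary grids at regular capacity values. Under assumption **B**, we also found the immune topologies and the worst-case ratios. The lower bounds use extreme data, so they describe what topology alone can guarantee. The classification does not cover several origin–destination pairs, paths offering a choice of chargers, or generators restricted to prescribed buses.

## References

[1] M. Mou and J. Qin, "Braess' paradoxes in coupled power and transportation systems," arXiv:2512.12197.

[2] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, 1968.

[3] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, 2006.

[4] X. Chen, Z. Diao, and X. Hu, "Network characterizations for excluding Braess's paradox," *Theory Comput. Syst.*, 2016.

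[5] P. Cenciarelli, D. Gorla, and I. Salvo, "A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs," *Algorithmica*, 2019. Numbering follows arXiv:1610.09320.

[6] S. Fujishige, M. Goemans, T. Harks, B. Peis, and R. Zenklusen, "Matroids are immune to Braess' paradox," *Math. Oper. Res.*, 2017.

[7] X. Chen, C. Wang, and D. Yu, "A combinatorial characterization of immunity to the strong Braess paradox," arXiv:2611.20640.

[8] R. Steinberg and W. Zangwill, "The prevalence of Braess' paradox," *Transp. Sci.*, 1983.

[9] S. Dafermos and A. Nagurney, "On some traffic equilibrium theory paradoxes," *Transp. Res. B*, 1984.

[10] L. Cianfanelli, G. Como, A. Ozdaglar, and F. Parise, "Optimal intervention in transportation networks," *IEEE Trans. Autom. Control*, 2023.

[11] "Differentiable discovery of real-world Braess's paradox subgraphs," arXiv:2612.48613.

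[12] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, 2002.

[13] J. Correa, A. Schulz, and N. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games Econ. Behav.*, 2008.

[14] F. He, Y. Yin, and J. Zhou, "Integrated pricing of roads and electricity enabled by wireless power transfer," *Transp. Res. C*, 2013.

[15] M. Alizadeh et al., "Optimal pricing to manage electric vehicles in coupled power and transportation networks," arXiv:1511.03611.

[16] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," arXiv:1709.09302.

[17] F. Granot and A. Veinott, "Substitutes, complements and ripples in network flows," *Math. Oper. Res.*, 1985.

## Appendices

### A. Proofs for Section IV-A

*Proof of Theorem 1.* Call the varying parameter $\zeta$. The values of $\zeta$ that produce a given pattern $(\mathcal R,\mathcal B)$ are described by a first-order formula over the reals. By the Tarski–Seidenberg theorem, they form a finite union of points and intervals. There are finitely many patterns, so only finitely many values are not regular.

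Take any GUE at a regular value and any GUE at a nearby value. Both are supported on $\mathcal R$, and

$$Z^\top(\Delta g-D\Delta x)=(0,\Delta\bar f_{\mathcal B}),\qquad Q\Delta g=\Delta\lambda\in\operatorname{range}Z.$$

The matrices $Z^\top Q^{-1}Z$ and $Z$ have the same kernel, so $ZWZ^\top Q^{-1}Z=Z$. Multiplying the first equation by $ZW$ therefore gives

$$\Delta\lambda=FD\Delta x+\sum_kt_k\Delta\bar f_k.\tag{4}$$

Routes of $\mathcal R$ in one class have equal cost. Thus $\Pi(A^\top c+D^\top\lambda)=0$ at both values. Subtracting, and using (4) and $\Pi\Delta x=\Delta x$, we obtain

$$\Gamma\Delta x=-\Pi b,\qquad b:=A^\top\mathrm{diag}(\Delta\alpha)y'+D^\top\sum_kt_k\Delta\bar f_k.$$

Since $\Gamma^\dagger=\Pi\Gamma^\dagger\Pi$, it follows that $\Delta x=-\Gamma^\dagger b+n$ for some $n\in\ker\Gamma\cap\ker E$.

Both summands defining $\Gamma$ are positive semidefinite, so $An=0$ and $FDn=0$. Also, $\lambda^\top Dn=-c^\top An=0$. Consequently,

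$$\Delta y=-A\Gamma^\dagger b,\qquad\lambda^\top D\Delta x=-\varphi^\top b.$$

Because $y'$ is bounded, $b$ and $\Delta y$ are $O(|\Delta\zeta|)$. By (4), so is $\Delta g$. Expanding the two costs gives

$$\Delta\Phi_{\rm T}=\sum_\ell\Delta\alpha_\ell\,y_\ell'^2-\psi^\top b+O(|\Delta\zeta|^2),$$

$$\Delta\Phi_{\rm P}=\lambda^\top(D\Delta x+\Delta p)+O(|\Delta\zeta|^2)=-\varphi^\top b-\eta^\top\Delta\bar f_{\mathcal B}+O(|\Delta\zeta|^2).$$

Dividing by $\Delta\zeta$ and passing to the limit gives the four derivatives. If $y_\ell=0$, then row $\ell$ of the restricted matrix $A$ vanishes. Hence the table also holds for unused links. ∎

*Proof of Corollary 1.* (a) Charging costs agree within each class exactly when $\Pi D^\top\lambda=0$. In that case $\varphi=0$.

Otherwise, $\Pi D^\top\lambda=-\Pi A^\top c$ is nonzero. It lies in the range of $\Gamma$, because $\ker\Gamma\subseteq\ker(A\Pi)$. Hence $0<\lambda^\top D\varphi=-c^\top A\varphi$. Since $E\varphi=0$, the vector $A\varphi$ is a nonzero circulation. In an acyclic network, such a circulation has a positive entry.

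(b) Write $Z=[\mathbf 1,h]$, which has full column rank. Let $w>0$ be the diagonal entry of $W$ indexed by $k$, and put $u=h^\top D\varphi$. Charging needs are constant within classes, so $\mathbf 1^\top D\varphi=0$. Therefore $t_k^\top D\varphi=wu$, and

$$wu^2=\varphi^\top D^\top FD\varphi\le\varphi^\top\Gamma\varphi=\lambda^\top D\varphi=-\eta_ku.$$

This gives $|wu|\le\eta_k$, so the type P-P inequality fails. ∎

### B. Upper Bounds in Theorem 2

Every immunity statement below holds without a sign condition on $\Phi_{\rm P}$.

*1) A general bound.* Consider any expansion. Since $y_\ell'y_\ell\le y_\ell^2+y_\ell'^2/4$ and $\alpha'\le\alpha$,

$$c'^\top y\le\Phi_{\rm T}+\tfrac14\Phi_{\rm T}'.\tag{5}$$

The old GUE remains feasible. Adding (1) and (2) at the new GUE, and using convexity of generation cost, gives

$$\Phi_{\rm T}'\le c'^\top y+\lambda'^\top(g-g')\le c'^\top y+\Phi_{\rm P}-\Phi_{\rm P}'.$$

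Hence

$$\tfrac34\Phi_{\rm T}'+\Phi_{\rm P}'\le\Phi_{\rm T}+\Phi_{\rm P}.\tag{6}$$

When $\Phi_{\rm P}'\ge0$, this bounds the T-C and P-C ratios by $4/3$.

*2) Immunity to type T-C.* We use the following fact, essentially from [3].

**Lemma 1** (SP Monotonicity). *Let $y,y'$ be flows of values $u\ge u'$ in an SP network, each using only shortest paths under its own link costs. Suppose the primed cost functions are pointwise no larger. Then the shortest-path costs satisfy $\tau'\le\tau$.*

*Proof.* The case $u=0$ is immediate. If $u>0$, there is a path on which $y_\ell>0$ and $y_\ell\ge y_\ell'$ for every link. This follows by induction. In a series composition, concatenate the two paths. In a parallel composition, choose a component whose unprimed value is positive and at least its primed value.

Every link of this path lies on an unprimed shortest path, so the path costs $\tau$. Its primed cost is no larger. ∎

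Assume **C1** and **C2**, and expand a road. Let $u_i$ be the flow through $M_i$, and let $\tau_i$ be its shortest-path cost. Let $\tau_0$ be the combined shortest-path cost of the initial and final networks. The charging bus depends only on the branch, so travelers use shortest paths within each part. Therefore

$$\Phi_{\rm T}=\tau_0+\sum_iu_i\tau_i,$$

and Lemma 1 gives $\Delta\tau_0\le0$. The minimum $\nu=\min_{i\in S}(\tau_i+\rho\lambda_i)$ is attained by every $i$ with $u_i>0$.

*Claim: $\Delta\tau_i\le0$ for all $i\in S$.*

Suppose $\Delta\tau_j>0$. Lemma 1 gives $\Delta u_j>0$, so $u_j'>0$ and

$$\rho\Delta\lambda_j\le\Delta\nu-\Delta\tau_j<\Delta\nu.\tag{7}$$

Some $i$ has $\Delta u_i<0$, which is already impossible if $|S|=1$. Every such $i$ has $u_i>0$ and $\Delta\tau_i\le0$, so

$$\rho\Delta\lambda_i\ge\Delta\nu-\Delta\tau_i\ge\Delta\nu.\tag{8}$$

Suppose $|S|=2$. Then (7) and (8) give $\Delta\lambda^\top\Delta d<0$. But (2), applied at both equilibria, gives $\Delta\lambda^\top\Delta p\le0$. This implies $\Delta\lambda^\top\Delta d\ge\Delta g^\top Q\Delta g\ge0$, a contradiction.

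Suppose $|S|\ge3$. We use a cut argument in the spirit of [17]. Let $T$ be the union of the grid paths between buses of $S$. By **C2**, every line of $T$ is a bridge. Deleting these lines splits the grid into pieces $V_v$, each containing exactly one vertex $v$ of $T$.

The flow on any one bridge, or the flows in any one piece, can be exchanged between the two equilibria without losing feasibility. Apply (2) at both equilibria to such an exchange and add. For a line $(v,z)$ of $T$, and for a piece $V_v$, this gives respectively

$$(\Delta\lambda_v-\Delta\lambda_z)\Delta f_{v\to z}\le0,\qquad\sum_{i\in V_v}(\Delta\lambda_i-\Delta\lambda_v)\Delta p_i\le0.\tag{9}$$

Let $G_v$ be the total generation in $V_v$. No bus of $V_v\setminus\{v\}$ belongs to $S$, so $\Delta p_i=\Delta g_i$ at those buses. The second inequality in (9) then yields

$$\Delta\lambda_v\Delta G_v\ge\sum_{i\in V_v}\Delta\lambda_i\Delta g_i\ge0.\tag{10}$$

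Put $U=\{v\in T:\rho\Delta\lambda_v<\Delta\nu\}$. By (7) and (8), the total charging load on $U$ strictly increases. By (9), the flow on every line of $T$ leaving $U$ weakly increases. Hence $\sum_{v\in U}\Delta G_v>0$. Total generation is fixed, so $\sum_{z\in T\setminus U}\Delta G_z<0$.

By (10), there are $v\in U$ and $z\in T\setminus U$ with

$$0\le\rho\Delta\lambda_v<\Delta\nu\le\rho\Delta\lambda_z\le0.$$

This contradiction proves the claim.

Finally, convexity and (2) give $\Delta\Phi_{\rm P}\le\lambda'^\top\Delta g\le\lambda'^\top\Delta d$. Therefore

$$\Phi_{\rm C}'\le\tau_0'+\nu'-\rho\sum_iu_i\lambda_i'+\Phi_{\rm P}\le\tau_0'+\sum_iu_i\tau_i'+\Phi_{\rm P}\le\Phi_{\rm C}.$$

*3) One charging bus.* If $|S|=1$, the load is fixed and (3) separates. Thus $\Phi_{\rm T}$ is independent of $\bar f$, while $\Phi_{\rm P}$ is independent of $\alpha$ and nonincreasing in $\bar f$. This gives immunity to types T-P, P-T, P-P and P-C. The T-T ratio is at most $4/3$ by (6), and SP roads are immune by Lemma 1.

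*4) Two buses.* Expand the only line, and label the buses so that the new flow $f'$ from 1 to 2 is nonnegative. If $f'\le\bar f$, the new GUE also solves the old program, so no cost changes.

Otherwise, $\Delta d_2-\Delta g_2=\Delta f>0$. Put $\delta=\lambda_2-\lambda_1$. Applying (2) with $\tilde p=0$ gives $\delta'\ge0$. Adding (1) at the two equilibria gives $\Delta\delta\,\Delta d_2\le0$. Since $\Delta\delta=(Q_1+Q_2)\Delta g_2$, we conclude that

$$\Delta g_2\le0\le\Delta d_2.$$

Thus $\Delta\Phi_{\rm P}\le\delta'\Delta g_2\le0$, which is immunity to type P-P. Moreover, (1) gives $c'^\top y-\Phi_{\rm T}'\ge\delta'\Delta d_2\ge0$. With (5), this bounds the P-T ratio by $4/3$. ∎

### C. Lower Bounds in Theorem 2

*1) Limit instances.* Set $\mu=0$ and $\rho=1$, so generation cost is nonnegative. A *limit instance* allows $\alpha_\ell,Q_i,\bar f_k\in[0,\infty]$. We use these conventions:

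- A link with $\alpha_\ell=\infty$ is *closed*: it has zero flow and contributes no cost. *Opening* it changes $\alpha_\ell$ from $\infty$ to $0$.
- A generator with $Q_i=\infty$ is *off*: it has zero output and contributes no cost.
- A generator with $Q_i=0$ is *free*.

If feasible, program (3) still attains its minimum, since it is a convex quadratic program bounded below. Coordinates with finite positive quadratic coefficient agree across its solutions, and hence so does $\beta^\top y$. The social costs are therefore well defined.

**Lemma 2** (Approximation). *Suppose two feasible limit instances differ by one expansion. Their social costs are limits of the costs of ordinary instances that differ by an expansion of the same link or line.*

*Proof.* Fix a solution of each instance. Replace all infinite line limits by one number that exceeds all finite limits and all absolute line flows in these two solutions. This changes no social cost. In $\alpha,Q,\bar f$, now replace $0$ by $\varepsilon$ and $\infty$ by $1/\varepsilon$.

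Consider either instance, with limit optimal value $J$. Its fixed solution remains feasible and has objective value $J+O(\varepsilon)$. The perturbed solutions lie in a fixed compact set. As $\varepsilon\to0$, their coordinates with coefficient $1/\varepsilon$ tend to zero, so every accumulation point is feasible for the limit instance.

All added objective terms are nonnegative. Hence every accumulation point is optimal, and the added terms tend to zero. Both social costs therefore converge. ∎

In each construction we select some routes and close every link outside them. Unless stated otherwise, the remaining links have $\alpha_\ell=\beta_\ell=0$, generators are free, lines are unlimited, and $d_0=0$.

To *cap* bus $a$ at $u$, turn its generator off and give its incident lines positive limits summing to $u$. The angles of its neighbors can be chosen independently, so the only resulting constraint on loads is $d_a\le u$.

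A *detour* of a path replaces one subpath by a different path that meets the original only at its two ends. The union of the two paths contains no third route, and each has a private link.

Any two routes are connected by a sequence of detours. To see this, follow the second route from where it first leaves the first until it next meets it. This meeting point lies later on the first route, because the second is simple. Taking that detour lengthens their common initial segment, and we repeat.

*2) At least two charging buses.* If $|S|\ge2$, some detour changes the bus. Select these two routes. Call their buses $a,b$, their flows $x_a,x_b$, and two private links $\ell_a,\ell_b$.

*Types T-T and T-P.* Give every line limit zero, and set $Q_a=2$ and $\beta_{\ell_b}=1$. With both routes open, the objective is $x_a^2+x_b$. Thus $x_a=x_b=\frac12$, $\Phi_{\rm T}=\frac12$ and $\Phi_{\rm P}=\frac14$. With $\ell_b$ closed, $\Phi_{\rm T}=0$. With $\ell_a$ closed, $\Phi_{\rm P}=0$. Both ratios are infinite.

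*Types P-C and P-T.* Set $\alpha_{\ell_a}=\beta_{\ell_b}=1$ and cap $a$ at $\frac12$. The objective $\frac12x_a^2+1-x_a$ is strictly decreasing on $[0,1]$. Raising one limit at $a$ by $\frac12$ moves $x_a$ from $\frac12$ to $1$. Hence $\Phi_{\rm T}=\Phi_{\rm C}$ rises from $\frac34$ to $1$.

*Types P-T and P-P when $n_{\rm P}\ge3$.* We first find a set $U$ of buses such that $U$ and its complement are connected and $w=L\mathbf 1_U$ satisfies $w_a+w_b\ne0$.

- If $a,b$ are adjacent, let $U$ be a component of the grid with $a,b$ removed. Then $w_a+w_b<0$.
- Otherwise, remove $a$ and let the complement of $U$ be the component containing $b$. Then $w_a>0=w_b$.

Take a spanning tree with exactly one line leaving $U$, and give all tree lines limit zero. This forces $p=0$. Making that one line unlimited allows exactly $p\in\mathbb Rw$.

Rename $a,b$ so that $|w_a|\ge|w_b|$, and put $\delta=1+w_b/w_a>0$. Turn off the generator at $a$. Before the expansion, $x_a=0$. After it, any $x_a\in[0,1]$ is feasible, with

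$$g_b=1-\delta x_a,\qquad g_i=-x_aw_i/w_a\quad(i\ne a,b).$$

For type P-T, set $\beta_{\ell_a}=1$ and $Q_b=2/\delta$. The new objective $x_a+(1-\delta x_a)^2/\delta$ has derivative $-1$ at zero. So $\Phi_{\rm T}$ rises from zero to a positive value.

For type P-P, instead set $\beta_{\ell_b}=1$ and $Q_i=1$ for $i\ne a,b$. Some such $w_i$ is nonzero, because $\mathbf 1^\top w=0$. The new objective is therefore $1-x_a+Cx_a^2$ with $C>0$, and $\Phi_{\rm P}$ rises from zero to a positive value. Both ratios are infinite.

*3) Roads that are not SP.* A directed network that is not SP, and whose links all lie on simple origin–destination paths, admits the classical paradox [4]. By [5, Theorem 4.10], it then contains a subdivided Wheatstone network, attached to the origin and destination by paths disjoint from each other and otherwise disjoint from it.

Select its three routes and use Braess' costs, placing each cost on one link of the corresponding subdivided edge. The two outer edges of the zigzag route cost $y_\ell$, and the other two outer edges cost $1$. Opening the middle edge raises $\Phi_{\rm T}=\Phi_{\rm C}$ from $\frac32$ to $2$. The T-T and T-C ratios are at least $4/3$.

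*4) SP roads that violate* **C1**.

**Lemma 3** (Road Obstruction). *If the roads are SP and* **C1** *fails, there are routes $r,r_1,r_2$ and links $\ell_0,\ell_1,\ell_2$ with the following properties.*

(a) *Neither $r_1$ nor $r_2$ charges at $i_r$.*

(b) *Among the three links, $r$ uses exactly $\ell_0$, $r_1$ uses exactly $\ell_0,\ell_1$, and $r_2$ uses exactly $\ell_2$.*

(c) *Every route in the union of $r,r_1,r_2$ uses exactly one of $\ell_0,\ell_2$. Every such route other than $r$ uses $\ell_1$ or $\ell_2$.*

*Proof.* Here $|S|\ge2$. Write the network as a series composition of factors that are not themselves series compositions. Each detour takes place within one factor.

Suppose some route $r$ has detours $r_1,r_2$ in different factors, both changing the bus. Let $\ell_1,\ell_2$ be new links on these detours, and let $\ell_0$ be a link bypassed by the second. The union contains exactly four routes, and (a)–(c) hold.

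Now suppose there is no such route. Choose a factor $N$ in which some detour changes the bus. Write the bus of a route as $\iota(P,z)$, where $P$ is its path in $N$ and $z$ lists its other paths. We show that $\iota$ does not depend on $z$.

Let $P,\tilde P$ differ by a detour, and suppose $\iota(P,z)\ne\iota(\tilde P,z)$ for some $z$. By our supposition, a detour in $z$ changes neither value. Repeating this shows that both $\iota(P,\cdot)$ and $\iota(\tilde P,\cdot)$ are constant. Thus, for every detour pair, the two functions are either identical or both constant. At least one pair is not identical, so constancy spreads along detours to every $P$.

The factor $N$ is a parallel composition of at least two components, each a link or a series composition. If the bus were constant on every component, grouping components by bus would give **C1**. So some component $M$, necessarily a series composition, contains a detour pair with different buses. The detour lies on one side of a cut vertex of $M$, and hence the pair shares a link $\ell_0$ in $M$.

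Take a third path through another component, and extend all three identically outside $N$. Call the third route $r_2$, and name the pair $r,r_1$ so that $i_r\ne i_{r_2}$. Let $\ell_1$ lie on $r_1$ but not on $r$, and let $\ell_2$ be a link of $r_2$ in $N$. The union contains only these three routes, and (a)–(c) hold. ∎

Select these routes, set $\alpha_{\ell_0}=\beta_{\ell_2}=1$, and cap $i_r$ at $\frac12$. The objective is $\frac12y_{\ell_0}^2+1-y_{\ell_0}$.

While $\ell_1$ is closed, $y_{\ell_0}=x_r\le\frac12$, and equality is feasible using $r$ and $r_2$. After $\ell_1$ opens, $y_{\ell_0}=1$ is feasible using $r_1$. Thus $\Phi_{\rm C}$ rises from $\frac34$ to $1$.

*5) Roads satisfying* **C1** *on a grid that violates* **C2**.

We use the maximum principle for weighted Laplacians. Inject one unit at bus $v$, and hold a nonempty set $Y\not\ni v$ at angle zero. The angle is positive at every bus joined to $v$ by a path avoiding $Y$. It is strictly below the angle at $v$ at every bus joined to $Y$ by a path avoiding $v$.

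**Lemma 4** (Proportional Loads). *Suppose* **C2** *fails. There are three buses of $S$, labeled $1,2,3$, and a number $\kappa>0$ with the following property. Each generator can be made free or off, and each line limit zero or infinite, so that loads supported on these three buses can be served if and only if $d_1=\kappa d_3$.*

*Proof.* Two buses of $S$ are joined by distinct paths, whose union contains a cycle. Let $X$ be the maximal 2-connected subgraph containing that cycle. For $v\in X$, let $V(v)$ be the component of $v$ after the lines of $X$ are deleted. These sets partition the buses.

The two chosen buses lie in different sets, since a simple path between them uses a line of $X$. Write $1\in V(v_1)$ and $3\in V(v_3)$, and choose a third bus $2\in S$. Exchanging 1 and 3 if necessary, assume $2\notin V(v_3)$. If $2\notin V(v_1)$, define $v_2$ by $2\in V(v_2)$. Otherwise, let $v_2$ be any vertex of $X$ other than $v_1,v_3$.

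By Menger's theorem, $X$ contains paths from $v_3$ to $v_1$ and from $v_3$ to $v_2$ that share only $v_3$. Let $Y$ be the vertex set of the second path without $v_3$. Give limit zero to the lines of that path inside $Y$. Make the generators in $\bigcup_{v\in Y}V(v)$ free, and turn all others off.

The set $V(v_3)$ now withdraws $d_3$ from $X$. We next arrange that $V(v_1)$ withdraws $\kappa_1d_1$ for some $\kappa_1>0$. If $2\notin V(v_1)$, this already holds with $\kappa_1=1$.

If $2\in V(v_1)$, label buses 1 and 2 so that 1 is at least as close to $v_1$ in graph distance. Then $2\ne v_1$, and a shortest path from $v_1$ to 1 avoids 2. Make the generator at 2 free, and give limit zero to the first line of a shortest path from 2 to $v_1$.

The flow out of bus 2 on that line is $h_1p_1+h_2p_2$, where $h_i$ is the flow caused by a unit transfer from $i$ to $v_1$. Its other endpoint is joined to both $v_1$ and 1 by paths avoiding 2. The maximum principle, applied to transfers from 2 to $v_1$ and from 2 to 1, gives $h_2>0$ and $h_2-h_1>0$. The zero limit forces $p_2=-h_1p_1/h_2$. Since $p_1=-d_1$, we obtain $\kappa_1=1-h_1/h_2>0$.

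All angles on $Y$ are equal, and we normalize them to zero. Let $\theta^1,\theta^3$ be the angles in $X$ caused by unit injections at $v_1,v_3$, with $Y$ held at zero. The actual angles in $X$ must be

$$\theta=-\kappa_1d_1\theta^1-d_3\theta^3.$$

The first Menger path avoids $Y$, so $\theta^1(v_3)>0$. This value is a weighted average over the neighbors of $v_3$ in $X$, one of which lies in $Y$. Hence some neighbor $z$ has $\theta^1(z)>\theta^1(v_3)$. Since $X-v_3$ is connected, we also have $\theta^3(z)<\theta^3(v_3)$.

Give line $(v_3,z)$ limit zero. This imposes exactly

$$\kappa_1d_1\big(\theta^1(z)-\theta^1(v_3)\big)=d_3\big(\theta^3(v_3)-\theta^3(z)\big),$$

which has the form $d_1=\kappa d_3$ with $\kappa>0$. Conversely, if this equation holds, the displayed angles extend into each $V(v)$ to a feasible dispatch. All other lines are unlimited, and free generators supply the remaining injections. ∎

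By **C1**, we can select routes through $M_1,M_2,M_3$ that agree outside these branches. Configure the grid as in Lemma 4. Put $\sigma=2\kappa/(1+2\kappa)\in(0,1)$, and place base load $1-\sigma$ at bus 3. The constraint becomes $x_1=\kappa(x_3+1-\sigma)$, so the feasible route flows are exactly

$$x_1=\frac{\sigma(1+z)}2,\qquad x_2=\frac{(2-\sigma)(1-z)}2,\qquad x_3=(1-\sigma)z,\qquad0\le z\le1.$$

Set $\alpha_\ell=1/\sigma^2$ on a private link of route 1, and $\beta_\ell=1/(2-\sigma)$ on a private link of route 2. The objective of (3) is $(1+z)^2/8+(1-z)/2$, which is strictly decreasing on $[0,1]$. The total cost is

$$\Phi_{\rm C}=\frac{(1+z)^2}4+\frac{1-z}2.$$

Closing a private link of route 3 forces $z=0$, and opening it gives $z=1$. Thus $\Phi_{\rm C}$ rises from $\frac34$ to $1$.

Parts 3–5 cover every failure of **C1** or **C2**. By Lemma 2, all the constructions yield lower bounds for ordinary data. They match the bounds of Appendix B, and every entry equal to $1$ was shown there to be immune. This proves Theorem 2. ∎
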